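# Which constraint sets of a switching system can be lifted to polyhedra?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The domain of attraction of a stable switching linear system under polynomial constraints can be computed exactly, because the Veronese embedding keeps the dynamics linear and turns the constraint set into a polyhedron. We ask whether another continuous lifting can do the same for non-polynomial constraints, or in a lower dimension. With one invertible mode, every compact neighborhood of the origin becomes a polyhedron in some lifting. Almost every system with at least two modes and $n\ge2$ states behaves differently. If a constraint set with connected real-analytic boundary becomes a polyhedron under a continuous lifting of the whole space, or of a sufficiently large ball, then its boundary is algebraic. If the boundary has an irreducible equation $c(x)=1$ of degree $d$ with $c(0)=0$, the lifting has dimension at least $\binom{n+d-1}{d}$. The Veronese embedding attains this bound for homogeneous $c$. These results hold even though non-polynomial liftings exist for an open set of systems. In the plane, we also determine exactly which stable systems with invertible modes have only polynomial global liftings.

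## 1. Introduction

The maximal admissible invariant set of a constrained system consists of the initial states from which no trajectory violates the constraints. For a stable switching linear system it is the domain of attraction. Under polytopic constraints it is obtained from finitely many linear programs [3].

Athanasopoulos and Jungers [2] extended this computation to polynomial constraints. They map the state to a vector of monomials, a device used earlier in stability analysis [10, 18]. The lifted state evolves linearly in every mode, and the constraints become linear inequalities. The method has two costs: the constraints must be polynomial, and the dimension grows quickly with their degree.

Nevertheless, the polyhedral iteration does not use the fact that the new coordinates are monomials. Any continuous coordinates that evolve linearly would serve. A single mode has so many of them that every constraint set can be made polyhedral (Proposition 2). This raises the question of whether the two costs are due to the choice of monomials or to switching itself.

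In this paper we show that they are due to switching. We consider stable systems with invertible modes and $n\ge2$ states. We impose a Zariski density condition, which holds for almost every system with at least two modes.

* **Theorem 1** concerns any analytic piece of the boundary that is crossed by a dominant eigenline of a product of the modes and their inverses. If the set becomes a polyhedron under a continuous lifting of a large enough ball, this piece is algebraic, and its equation gives a lower bound on the lifted dimension. The crossing condition is automatic when the whole boundary is connected and analytic.
* **Theorem 2** shows that if the modes, normalized by their determinants, generate a non-discrete group, then every global lifting is a Veronese lifting up to affine maps.
* **Theorem 3** shows that in the plane these are the only systems whose global liftings are all polynomial.

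Theorem 1 is the main result. It cannot be proved by showing that the lifting is polynomial, since this fails on an open set of systems in every dimension. We show instead that the lifting is polynomial along certain lines, and we follow the boundary along a convergent sequence of such lines.

It is useful to separate these statements from earlier work. Wang, Jungers and Ong [17] treat non-polynomial constraints by quadratic relaxations, and they reduce the lifted dimension by allowing quadratic lifted constraints. Their lifted sets are not polyhedra. Liftings are finite-dimensional invariant subspaces of Koopman operators. In that literature, uniqueness theorems for a single system assume smoothness at the equilibrium [8], and recent obstructions concern the linearization of nonlinear control systems [6, 15].

Closer in spirit are the classical descriptions of finite-dimensional spaces of continuous functions invariant under all translations [1] or all Euclidean motions [9]. Theorem 2 reduces quickly to a statement of that kind. Rigidity under two commuting substitutions is known for power series [14]. Theorem 1 has no continuous group at its disposal and assumes no differentiability of the lifting. To our knowledge, neither of its conclusions was known. Its proof borrows rank-one limits of matrix products (see, e.g., [5]), the linear independence of ridge functions [11], and a theorem of Prasad and Rapinchuk [12]. The series used for Theorem 3 is a classical Eichler integral [4, 7].

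Section 2 contains the definitions. Section 3 proves the rigidity results, and Section 4 constructs non-polynomial liftings. Examples and conclusions follow in Sections 5 and 6. Two auxiliary proofs are given in the Appendix.

## 2. Preliminaries

### 2.1 Notation

A *form* is a homogeneous polynomial, and $|\cdot|$ is the Euclidean norm. Positive numbers $\tau_j$ are *multiplicatively independent* if $\tau^\beta:=\prod_j\tau_j^{\beta_j}\ne1$ for every nonzero integer vector $\beta$. An *exponential polynomial* is a finite linear combination of sequences $k\mapsto k^j\theta^k$, with $j\in\mathbb N$ and $\theta\in\mathbb C\setminus\{0\}$.

### 2.2 Setting and problem formulation

We study the system
$$x(t+1)=A_{\sigma(t)}x(t),\qquad \sigma(t)\in\{1,\dots,M\},\quad x(t)\in\mathbb R^n. \tag{2.1}$$
A *constraint set* is a compact set $\mathcal X\subset\mathbb R^n$ with the origin in its interior. The first assumption is in force throughout.

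**Assumption 1.** We have $n\ge2$, the modes $A_i$ are invertible, and (2.1) is asymptotically stable under arbitrary switching.

Fix a norm $\|\cdot\|$ in which $\|A_i\|<1$ for all $i$. Let $\mathcal B_R$ be its open ball of radius $R\in(0,\infty]$, and put $\kappa:=\max_i\|A_i^{-1}\|>1$.

**Definition 1.** A *lifting* of dimension $N$ and radius $R$ is a continuous map $\Phi:\mathcal B_R\to\mathbb R^N$ for which there are matrices $B_i$ with
$$\Phi(A_ix)=B_i\Phi(x),\qquad x\in\mathcal B_R,\quad i=1,\dots,M.$$
It is *global* if $R=\infty$. It *represents* $\mathcal X$ if $\mathcal X=\Phi^{-1}(\mathcal P)$ for a closed convex polyhedron $\mathcal P$.

We do not require $\Phi$ to be injective. The Veronese lifting $x^{[\mathcal L]}$ of [2] lists the monomials whose degrees lie in a finite set $\mathcal L$. Our problem is to decide which constraint sets can be represented, and in which dimension.

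**Remark 1.** After subtracting $\Phi(0)$ and restricting to the span of the range, the lifted system is asymptotically stable, by continuity of $\Phi$ at the origin. Hence, if $\Phi(0)$ is interior to $\mathcal P$, the polyhedral iteration of [2, Theorem 3] applies to any lifting that represents $\mathcal X$.

Let $\Gamma$ be the group generated by the modes, and let $\hat\Gamma:=\{|\det g|^{-1/n}g:g\in\Gamma\}$. The second assumption is made only where stated.

**Assumption 2.** No nonzero form in the $n^2$ matrix entries vanishes on $\Gamma$.

Equivalently, $\Gamma$ is Zariski dense modulo scalars. Taking products shows that any finitely many nonzero forms are then simultaneously nonzero at some $g\in\Gamma$.

We call $a\in\Gamma$ *regular* if it has eigenvalues $\lambda_1>\dots>\lambda_n>0$ with $\lambda_1>1$, and the ratios $\tau_j:=\lambda_j/\lambda_1$, $j\ge2$, are multiplicatively independent. The following is proved in Appendix A.

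**Fact 1.**

1. If $M\ge2$, Assumption 2 holds for Lebesgue-almost every choice of the modes.
2. If $n=2$, Assumption 2 fails if and only if some nonzero real quadratic form $q$ satisfies $q\circ A_i\in\mathbb Rq$ for all $i$.
3. Under Assumption 2, $\Gamma$ contains a regular element.

**Running Example, Part 1.** We use the system of [2], with
$$A_1=\begin{bmatrix}1.0425&0.3416\\-0.5893&0.5839\end{bmatrix},\qquad A_2=\begin{bmatrix}0&0.65\\0.65&0\end{bmatrix}.$$
The mode $A_1$ is similar to a multiple of a rotation by an angle $\vartheta$, where $4\cos^2\vartheta=(\operatorname{tr}A_1)^2/\det A_1\approx3.27$. This rational number is not an algebraic integer, so $\vartheta/\pi$ is irrational. Therefore $A_1$ rescales only the multiples of $0.5893x_1^2+0.4586x_1x_2+0.3416x_2^2$. The mode $A_2$ does not rescale this form, so Assumption 2 holds.

### 2.3 Lifting the system

Given a lifting, let $V$ be the space of functions spanned by $1,\Phi_1,\dots,\Phi_N$. The operators $T_{A_i}f:=f\circ A_i$ map $V$ to itself. We call the lifting *reduced* if they are all invertible. Global liftings are reduced, since for them these operators are injective.

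**Lemma 1.** *A lifting of dimension $N$ and radius $R$ has a reduced restriction of radius at least $R\kappa^{-N}$.*

*Proof.* Restrict $V$ to the balls of radius $R\kappa^{-j}$, $0\le j\le N+1$. The dimensions are non-increasing and lie between $1$ and $N+1$. So they agree for two consecutive radii $R'$ and $R'/\kappa$. If $f\circ A_i=0$ on $\mathcal B_{R'}$, then $f=0$ on $\mathcal B_{R'/\kappa}$, and hence on $\mathcal B_{R'}$. ∎

For a reduced lifting put $T_{A_i^{-1}}:=T_{A_i}^{-1}$. For $s=A_i^{\pm1}$ we have $f(sx)=(T_sf)(x)$ whenever $x$ and $sx$ lie in $\mathcal B_R$.

For each $g\in\Gamma$ fix a word $g=s_m\cdots s_1$ in these letters. Put $T_g:=T_{s_1}\cdots T_{s_m}$ and $K_g:=\max_{0\le j\le m}\|s_j\cdots s_1\|$. Then
$$f(gx)=(T_gf)(x)\qquad\text{if }K_g\|x\|<R. \tag{2.2}$$
If $a$ is regular, put $L_a:=K_a\sup_{j\ge0}\lambda_1^{-j}\|a^j\|$. Since $\lambda_1>1$, iterating (2.2) gives, for $k\ge0$,
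$$f(a^kx)=(T_a^kf)(x)\qquad\text{if }L_a\lambda_1^k\|x\|<R. \tag{2.3}$$
The constants $K_g$ and $L_a$ do not depend on the lifting.

### 2.4 Lifting the constraints

A lifting represents $\mathcal X$ exactly when, for some $f_1,\dots,f_p\in V$,
$$\mathcal X=\{x\in\mathcal B_R:f_i(x)\ge0,\ i=1,\dots,p\}. \tag{2.4}$$

**Definition 2.** A connected set $\Sigma\subset\partial\mathcal X$ is an *analytic face* if each $z\in\Sigma$ has a neighborhood $\mathcal U$ carrying a real-analytic function $h$ with
$$\nabla h\neq0,\qquad \mathcal X\cap\mathcal U=\{h\le0\},\qquad \Sigma\cap\mathcal U=\{h=0\}.$$
The line $\mathbb Rz$ *crosses* $\Sigma$ at $z$ if $t\mapsto h(tz)$ changes sign at $t=1$. The multiplicity of this zero is the *order* of the crossing.

**Definition 3.** A *dominant line* is an eigenline of some $g\in\Gamma$ whose eigenvalue is simple and strictly largest in modulus.

## 3. Characterization of the liftable constraint sets

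The first step extracts regularity from mere continuity, along a single line.

**Proposition 1.** *Let Assumption 2 hold, and let $a$ be regular with dominant eigenvector $w$. For any reduced lifting of dimension $N$ there are an integer $D\ge0$ and linear functionals $\pi_0,\dots,\pi_D$ on $V$ such that, on an interval around $t=0$,*
$$f(tw)=\sum_{l=0}^D\pi_l(f)\,t^l\qquad\text{for all }f\in V.$$
*Moreover, $N\ge\binom{n+D-1}{D}$ if $D\ge1$.*

*Proof.* Let $V_0$ be the space of germs at the origin of the elements of $V$. By (2.2) it is invariant under composition with $\Gamma$. We show that it is also invariant under a matrix of rank one.

The matrices $\lambda_1^{-k}a^k$ converge to a projector $P$ onto $\mathbb Rw$. Along a subsequence, $A_1^j/\|A_1^j\|$ converges to some $Q\neq0$. By Assumption 2 there is $g\in\Gamma$ with $PgQ\ne0$. Choose $k=k(j)$ so that
$$1\le\lambda_1^k\|A_1^j\|<\lambda_1.$$
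Then $k\to\infty$. Along a further subsequence, $a^kgA_1^j$ converges to a nonzero multiple of $PgQ$, which we write as $wu^\top$.

By (2.2), (2.3) and the choice of $k$, there is $\varepsilon>0$, independent of $j$, such that
$$f(a^kgA_1^jy)=(T_{A_1}^jT_gT_a^kf)(y),\qquad y\in\mathcal B_\varepsilon.$$
We may also assume $wu^\top\mathcal B_\varepsilon\subset\mathcal B_R$. A finite-dimensional space of functions is closed under pointwise limits, so $y\mapsto f(wu^\top y)$ belongs to $V_0$. Writing $\varphi(t):=f(tw)$, we obtain
$$y\mapsto\varphi(u^\top g'y)\ \text{ belongs to }V_0\quad\text{for every }g'\in\Gamma. \tag{3.1}$$

By Assumption 2 we can find $N+2$ pairwise non-proportional vectors $u_0,\dots,u_{N+1}$ of the form $g'^\top u$. The germs $\varphi(u_i^\top y)$ satisfy a nontrivial linear relation. After relabeling, the coefficient of $\varphi(u_0^\top y)$ is nonzero.

We now use the standard argument for ridge functions [11]. For $i\ge1$ choose $v_i$ with $u_i^\top v_i=0$ and $u_0^\top v_i=1$. Apply to the relation the difference operators with steps $sv_1,\dots,sv_{N+1}$. Only the term $i=0$ survives. So the $(N+1)$-st difference of $\varphi$ with step $s$ vanishes near $0$ for all small $s$. The $(N+1)$-st distributional derivative of $\varphi$ therefore vanishes near $0$, and $\varphi$ is a polynomial there.

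Applying this to a basis of $V$ gives the expansion on a common interval. Let $D$ be the largest degree that occurs. By (3.1), $V_0$ contains a polynomial with leading form $(u^\top g'y)^D$ for each $g'\in\Gamma$. By Assumption 2, a linear functional that annihilates these forms annihilates the $D$-th power of every linear form, and so is zero. Hence they span all forms of degree $D$. Since $V_0$ also contains the constants, $N+1\ge1+\binom{n+D-1}{D}$ when $D\ge1$. ∎

Next we move away from the line $\mathbb Rw$. Use an eigenbasis of $a$ with $e_1=w$, and write points with $x_1\ne0$ as $t(1,\xi)$, where $\xi=(\xi_2,\dots,\xi_n)$. By Assumption 2 there is $g_0\in\Gamma$ such that $g_0e_1$ has no zero coordinate. Write $\mu g_0e_1=(1,\bar\xi)$ and put $\xi(k):=(\tau_j^k\bar\xi_j)_{j\ge2}$. Then $\xi(k)\to0$ and
$$(1,\xi(k))=\mu\lambda_1^{-k}a^kg_0e_1. \tag{3.2}$$
This one sequence detects algebraic relations between analytic functions. The proof is in Appendix B.

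**Lemma 2.** *(i) If $H$ is a nonzero convergent power series at $\xi=0$, then $H(\xi(k))=(\gamma+o(1))(\tau^\beta)^k$ for some $\gamma\ne0$ and some multi-index $\beta$.*

*(ii) Let $\psi_0,\dots,\psi_D$ be real convergent power series that are linearly independent over $\mathbb R[\xi]$. Let $r_{il}$, $1\le i\le p$, $0\le l\le D$, be exponential polynomials. Then there are arbitrarily large $k$ such that, for every $i$,*
$$\sum_lr_{il}(k)\,\psi_l(\xi(k))=0\quad\Longrightarrow\quad r_{i0}(k)=\dots=r_{iD}(k)=0.$$

A first consequence is that crossings can be taken transversal.

**Lemma 3.** *Let Assumption 2 hold, and let a dominant line cross the analytic face $\Sigma$. Then $\Sigma$ has a crossing of order one by the dominant line of a regular element.*

*Proof.* Let $a$ be regular with dominant eigenvector $w$. Each line $\mathbb Rgw$, $g\in\Gamma$, is the dominant line of the regular element $gag^{-1}$. These lines approximate the dominant line of any $b\in\Gamma$: choose $gw$ outside the complementary invariant hyperplane of $b$, and apply powers of $b$. Sign changes persist on nearby lines, so some line $\mathbb Rgw$ crosses $\Sigma$.

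Among the crossings by such lines, take one of least order $m$. After conjugating $a$ and rescaling $w$, it occurs at $w=e_1$. Put $H(t,\xi):=h(t(1,\xi))$. Near $(1,0)$, the zeros of $\partial_t^{m-1}H$ form an analytic graph $t=\psi(\xi)$.

For large $k$, the function $H(\cdot,\xi(k))$ changes sign at some $t_k$, with $t_k\to1$. By (3.2) and minimality, this zero has multiplicity at least $m$. Hence $t_k=\psi(\xi(k))$. Lemma 2(i) now gives $H(\psi(\xi),\xi)\equiv0$, so $\nabla_\xi H=-\partial_tH\,\nabla\psi$ at $(1,0)$. Since $\nabla h\ne0$, we conclude that $\partial_tH(1,0)\ne0$. ∎

We can now state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\Sigma$ be an analytic face of a constraint set $\mathcal X$, crossed by a dominant line. There is a number $R_0$, depending only on the system, the norm, $\mathcal X$ and $\Sigma$, with the following property. If $\mathcal X$ is represented by a lifting of dimension $N$ and radius $R\ge R_0\kappa^N$, in particular by a global lifting, then:*

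*(i) $\Sigma$ lies in the zero set of a nonzero polynomial.*

*(ii) If $\Sigma\subset\{c=1\}$, where $c$ is a polynomial of degree $d$ with $c(0)=0$ and $1-c$ is irreducible over $\mathbb R$, then*
$$N\ge\binom{n+d-1}{d}.$$

*Proof.* By Lemma 3 we can choose a regular $a$ and an eigenbasis such that $\Sigma$ has a crossing of order one at $e_1$. Near $e_1$, the face then consists of the points $\psi(\xi)(1,\xi)$, with $\psi$ analytic and $\psi(0)=1$. Fix $g_0$, $\mu$ and $\xi(k)$ as in (3.2). Choose $R_0$ so that $\mathcal X\subset\mathcal B_{R_0}$ and
$$R_0>2\max\{L_a\|(1,\bar\xi)\|,\ K_{g_0}|\mu|\,\|e_1\|\}.$$

By Lemma 1 we may assume that the lifting is reduced and has radius at least $R_0$. Let $f_1,\dots,f_p$ be as in (2.4). For $|t|\le2$, relations (2.2), (2.3) and (3.2) give
$$f_i\big(t(1,\xi(k))\big)=(T_{g_0}T_a^kf_i)(\mu\lambda_1^{-k}t\,e_1).$$
For large $k$, the number $\mu\lambda_1^{-k}t$ lies in the interval of Proposition 1. Therefore
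$$f_i\big(t(1,\xi(k))\big)=\sum_{l=0}^Dr_{il}(k)\,t^l,\qquad r_{il}(k):=\mu^l\lambda_1^{-kl}\,\pi_l(T_{g_0}T_a^kf_i). \tag{3.3}$$
Since $T_a$ is invertible, its Jordan form shows that each $r_{il}$ is an exponential polynomial.

For large $k$, the line through $(1,\xi(k))$ crosses $\Sigma$ at $t=\psi(\xi(k))$. The crossing point belongs to $\mathcal X$ and is a limit of points of the line outside $\mathcal X$. So some $f_i$, with $i$ depending on $k$, vanishes at the crossing and is negative at nearby points of the line. For this $i$, (3.3) gives
$$\sum_lr_{il}(k)\,\psi(\xi(k))^l=0,$$
while the numbers $r_{il}(k)$ are not all zero. This happens for every large $k$. By Lemma 2(ii), the functions $1,\psi,\dots,\psi^D$ are linearly dependent over $\mathbb R[\xi]$.

Let $\sum_lP_l\psi^l=0$ be a nontrivial relation, and let $e\ge\max_l\deg P_l$. Define
$$S(x):=\sum_{l=0}^Dx_1^{e+l}\,P_l(x_2/x_1,\dots,x_n/x_1).$$
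The $l$-th term is a form of degree $e+l$, so $S$ is a nonzero polynomial. It vanishes on $\Sigma$ near $e_1$, and hence on the connected analytic manifold $\Sigma$. This proves (i).

For (ii), the polynomials $S$ and $1-c$ have a common zero set of dimension $n-1$, so they are not coprime. Thus $1-c$ divides $S$. Consider the difference between the highest and the lowest degree occurring in a polynomial. It is additive under multiplication, it equals $d$ for $1-c$, and it is at most $D$ for $S$. Hence $D\ge d$, and Proposition 1 gives the bound. ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(i) If $\partial\mathcal X$ is a single analytic face and $\mathcal X$ is represented by a global lifting, then $\partial\mathcal X$ satisfies both conclusions of Theorem 1, and $\mathcal X$ is semi-algebraic.*

*(ii) If $c$ is a positive definite form of degree $d$ and $1-c$ is irreducible, the least dimension of a global lifting that represents $\{c\le1\}$ is exactly $\binom{n+d-1}{d}$.*

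*Proof.* Along any ray, consider the endpoint $z$ of the maximal segment $[0,z]\subset\mathcal X$. The analytic function $h(tz)$ is non-positive just before $t=1$ and takes positive values arbitrarily soon after. So every line through the origin crosses $\partial\mathcal X$, and Theorem 1 applies. The set $\mathcal X$ is then the closure of a union of components of $\{S\ne0\}$, which is semi-algebraic. The lower bound in (ii) is a special case, and the monomials of degree $d$ attain it. ∎

**Remark 2.** Some condition on the radius is necessary. Any constraint set can be written as $\{c\le1\}$ with $c$ continuous and zero near the origin. On $\mathcal B_R$, the functions $c(A_{i_k}\cdots A_{i_1}x)$ vanish once $k$ exceeds a multiple of $\log R$. The remaining ones form a lifting of dimension $R^{O(1)}$, which simply enumerates the switching sequences. For a non-algebraic face as in Theorem 1, the dimension must indeed grow with $R$, since $N>\log(R/R_0)/\log\kappa$.

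Under one more condition, no hypothesis on the boundary is needed.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $\hat\Gamma$ is not discrete. Then for every global lifting there is a finite set $\mathcal L$ such that $V$ is spanned by $1$ and the entries of $x^{[\mathcal L]}$. Consequently, a constraint set is represented by a global lifting if and only if it is defined by finitely many non-strict polynomial inequalities.*

*Proof.* The closure of $\hat\Gamma$ has a nonzero Lie algebra $\mathfrak g\subset\mathfrak{sl}_n(\mathbb R)$. The condition $g\,\mathfrak g\operatorname{adj}(g)\subset\mathfrak g$ is given by forms in $g$ and holds on $\Gamma$. By Assumption 2 it holds for all $g$. So $\mathfrak g$ is an ideal, and the closure of $\hat\Gamma$ contains $SL_n(\mathbb R)$. Commutators do not depend on scalar factors, and they generate $SL_n(\mathbb R)$. Hence the closure of $\Gamma$ itself contains $SL_n(\mathbb R)$.

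By continuity, $V$ is a continuous finite-dimensional representation of $SL_n(\mathbb R)$. In such a representation, unipotent matrices act unipotently. Given independent vectors $x,v$, choose $u$ with $u^\top v=0$ and $u^\top x=1$. Then
$$f(x+sv)=f\big((I+svu^\top)x\big)$$
is a polynomial in $s$ of degree at most $N$. By continuity this holds for all $x,v$, so each $f\in V$ is a polynomial.

The spaces of forms of different degrees are irreducible and pairwise non-isomorphic representations of $SL_n(\mathbb R)$. Hence $V$ is a sum of some of them. ∎

Theorem 2 covers every system that satisfies Assumptions 1 and 2 and has modes close enough to the identity, as happens under fast sampling. Indeed, by the Zassenhaus lemma [13, Theorem 8.16], a discrete group generated by elements close enough to the identity is nilpotent, which Assumption 2 excludes.

**Running Example, Part 2.** The normalized mode $A_1$ is conjugate to an irrational rotation, so $\hat\Gamma$ is not discrete. For this system, the constraint sets treated in [2] are the only ones that any global lifting can represent.

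## 4. Construction of non-polynomial liftings

We now show that Theorem 1 fails without switching, without the crossing condition, or with analyticity replaced by finite smoothness.

Call a closed Euclidean ball $\mathcal D$ *wandering* if it has two properties:

* the sets $g\mathcal D$, $g\in\Gamma$, are pairwise disjoint;
* for each bounded set, the sum of $|\det g|$ over those $g\mathcal D$ that meet it is finite.

**Lemma 4.** *Let $\mathcal O$ be an open set whose closure lies in the interior of a wandering ball $\mathcal D$. Then $\mathcal O=\{f>1\}$ for some $f$ in the space $V$ of a global lifting.*

*Proof.* Let $q$ be a quadratic polynomial that is positive exactly on the interior of $\mathcal D$. Take a continuous $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $\mathcal O$ and has compact support in that interior. Put
$$\phi:=\frac{\chi\cdot\big(1+\operatorname{dist}(\cdot,\mathbb R^n\setminus\mathcal O)\big)}{q},\qquad F(x):=\sum_{g\in\Gamma}|\det g|\,\phi(g^{-1}x),$$
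where $\phi$ is extended by zero. The series converges locally uniformly, and $F\circ A_i=|\det A_i|\,F$. So the products of $F$ with the monomials of degree at most two form a global lifting. The function $f:=qF$ equals $q\phi$ on $\mathcal D$ and is non-positive elsewhere. Hence $\{f>1\}=\mathcal O$. ∎

**Proposition 2.** *(i) If $M=1$, every constraint set is represented by a global lifting.*

*(ii) For every $n\ge2$, a nonempty open set of stable invertible pairs $(A_1,A_2)$ has a wandering ball.*

*Proof.* (i) Every sufficiently small ball around a point $x\ne0$ is wandering. Indeed, $A_1^kx\ne x$ for $k\neq0$, the forward images shrink to the origin, the backward images leave every bounded set, and $|\det A_1|<1$.

Choose $\rho$ with $\mathcal X\subset\{|x|\le\rho\}$. Cover the closure of $\{|x|\le\rho\}\setminus\mathcal X$ by finitely many open balls $\mathcal U_j$, each with closure in the interior of a wandering ball. Lemma 4 gives $\mathcal U_j\setminus\mathcal X=\{f_j>1\}$. Thus $\mathcal X$ is defined by $|x|^2\le\rho^2$ and the inequalities $f_j\le1$. It remains to stack the corresponding liftings with the quadratic monomials.

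(ii) We use the ping-pong construction [16]. Take invertible $b_1,b_2$ in general position, each with eigenvalues of distinct moduli. In projective space, choose small disjoint closed neighborhoods $\mathcal U_s$ of the dominant lines of the four matrices $s\in\{b_1^{\pm1},b_2^{\pm1}\}$, and $\mathcal U_0$ of one further general line.

For large $k$, each $s^k$ maps $\mathcal U_0$ and every $\mathcal U_{s'}$ with $s'\ne s^{-1}$ into the interior of $\mathcal U_s$. These inclusions persist under scaling and small perturbations of $b_1^k,b_2^k$. So they hold on an open set of stable pairs. For such a pair, every $g\in\Gamma\setminus\{I\}$ maps $\mathcal U_0$ into some $\mathcal U_s$.

Let $\mathcal D'$ be a ball that avoids the origin and has all its directions in $\mathcal U_0$. Let $\mathcal D$ be the concentric ball of half the radius. The sets $g\mathcal D$ are pairwise disjoint.

Each $g\mathcal D'$ lies in a narrow cone, so some unit vector $v$ satisfies $v^\top gy\ge|gy|/2$ on $\mathcal D'$. A linear function that is positive on $\mathcal D'$ varies by a factor of at most $3$ on $\mathcal D$. Hence $|gy|$ varies by a factor of at most $6$ on $\mathcal D$. The sets $g\mathcal D$ that meet $\{|x|\le\rho\}$ therefore lie in $\{|x|\le6\rho\}$. Being disjoint, they have summable volumes $|\det g|\operatorname{vol}\mathcal D$. ∎

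Almost every pair in (ii) satisfies Assumption 2. By Lemma 4, such a pair can still represent a large ball with an obstacle of arbitrary shape removed from inside $\mathcal D$. So non-polynomial liftings exist on an open set of systems, and the crossing condition in Theorem 1 is needed.

In the plane, Theorem 2 has an exact converse.

**Theorem 3.** *Let $n=2$ and let Assumption 1 hold.*

*(i) Every global lifting is polynomial if and only if Assumption 2 holds and $\hat\Gamma$ is not discrete.*

*(ii) If Assumption 2 holds and $\hat\Gamma$ is discrete, then for every integer $r\ge1$ some global lifting represents a constraint set that has a $C^r$ boundary and is not semi-algebraic.*

*Proof.* Sufficiency in (i) is Theorem 2. If Assumption 2 fails, take $q$ from Fact 1. Then $|q|^{1/3}$ is a non-polynomial lifting of dimension one.

Suppose now that $\hat\Gamma$ is discrete. Let $G:=\hat\Gamma\cap SL_2(\mathbb R)$, a subgroup of index at most two. Identify $\mathbb R^2$ with $\mathbb C$, and write $g\in G$ as
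$$gz=\alpha_gz+\beta_g\bar z,\qquad|\alpha_g|^2-|\beta_g|^2=1.$$
Both $g$ and $g^{-1}$ have Euclidean operator norm at most $2|\alpha_g|$. By discreteness, the elements with $|\alpha_g|\le T$ are separated by a constant multiple of $1/T$. A volume count in $\mathbb R^4$ shows that there are $O(T^8)$ of them. Hence $\sum_g|\alpha_g|^{-9}<\infty$.

For even $d\ge2r+9$, consider the Poincaré series
$$F:=\sum_{g\in G}F_g,\qquad F_g(z):=\frac{\bar z^{\,d+1}}{\alpha_g^{d+1}\,(gz)},\qquad F_g(0):=0.$$
On the unit circle $|gz|\ge1/(2|\alpha_g|)$, so the derivatives of $F_g$ up to order $r$ are $O(|\alpha_g|^{2r-d})$. Thus $F$ is continuous, homogeneous of degree $d$, and of class $C^r$ away from the origin.

*The series gives a lifting.* With $\zeta=gz$ we have $\bar z/\alpha_g=\bar\zeta-(\bar\beta_g/\alpha_g)\zeta$. Hence $F_g(z)$ differs from $\bar\zeta^{\,d+1}/\zeta$ by a form of degree $d$. It follows that $F_g\circ g'-F_{gg'}$ is such a form for all $g,g'\in G$. Summing over $g$, we find that
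$$F\circ g'-F\ \text{ is a form of degree }d\quad\text{for every }g'\in G. \tag{4.1}$$
Let $f$ be the real or imaginary part of $F$. By (4.1) and homogeneity, the functions $f\circ g$, $g\in\Gamma$, span a space of dimension at most two modulo the forms of degree $d$. Together with these forms they give a global lifting.

*The series is not a polynomial.* Expanding $1/(gz)$ in a geometric series shows that the coefficient of $e^{-i(d+2)\vartheta}$ in $F(e^{i\vartheta})$ is $\sum_g\alpha_g^{-d-2}$. The elements with $|\alpha_g|=1$ form a finite group of rotations, say of order $m$. As $d+2\to\infty$ through multiples of $2m$, the coefficient tends to $m$. Fix such a $d$ for which it is nonzero. Forms of degree $d$ contain only frequencies between $-d$ and $d$. So one of the two choices of $f$ is not a polynomial, which proves (i).

For (ii), take this $f$ and put $\mathcal X:=\{|z|^d+\varepsilon f(z)\le1\}$ with $\varepsilon>0$ small. This constraint set has a $C^r$ boundary and is represented by the lifting above.

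Suppose that $\mathcal X$ is semi-algebraic. Then so is $f$, which is therefore analytic outside finitely many lines. By (4.1), the set of lines on which analyticity fails away from the origin is invariant under $G$. By Assumption 2 every line has an infinite orbit, so this set is empty.

In an eigenbasis of a regular element, $s\mapsto f(1,s)$ is then analytic on $\mathbb R$. Its dilates $f(1,\tau_2^ks)$ span a finite-dimensional space, so it has finitely many nonzero Taylor coefficients. It is thus a polynomial, of degree at most $d$ by its growth. By homogeneity $f$ is a form, a contradiction. ∎

## 5. Examples

**Example 1.** Let $\mathcal X$ be the unit ball of the $\ell_p$ norm, $1<p<\infty$, and let Assumptions 1 and 2 hold. If $p$ is an even integer, then $1-\sum_ix_i^p$ is irreducible, and Corollary 1 gives the least dimension of a global lifting exactly. For $n=10$ and $p=4$ it is $\binom{13}{4}=715$.

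Now let $n=2$ and let $p$ be irrational. The boundary arc in each open quadrant is an analytic face. One of these faces is crossed by a dominant line, since there are infinitely many such lines. On that face $1-|x_1|\sim|x_2|^p/p$ as $x_2\to0$, whereas branches of algebraic curves have rational exponents. Hence no global lifting represents $\mathcal X$. Yet by Proposition 2, each mode taken alone has one.

**Example 2.** For $0<s\le1$ consider
$$A_1=\frac12\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad A_2=\frac12\begin{bmatrix}1&0\\s&1\end{bmatrix}.$$
Both modes are Euclidean contractions. The first rescales only the multiples of $x_2^2$, and the second only those of $x_1^2$. So Assumption 2 holds, and Theorem 1 applies for every $s$.

For rational $s<1$, the matrix $A_1A_2^{-1}$ has determinant one and rational trace $2-s\in(1,2)$. It is conjugate to an irrational rotation, so every global lifting is polynomial. For $s=1$ we have $\hat\Gamma=SL_2(\mathbb Z)$. The system then has additional liftings, given by Eichler integrals for the modular group, and these represent sets that are not semi-algebraic.

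## 6. Conclusions and future work

We examined how far the lifting method of [2] can be extended by changing the lifting. For almost every switching system with at least two modes, an analytic face crossed by a dominant line can be made polyhedral by a global lifting only if it is algebraic. For a constraint $c\le1$ with $c$ a positive definite form and $1-c$ irreducible, the Veronese embedding has the least possible dimension. Non-polynomial liftings exist for an open set of systems, but they avoid neither restriction.

Two questions remain open. For $n\ge3$, we do not know exactly which discrete groups $\hat\Gamma$ admit non-polynomial global liftings. For a non-algebraic face as in Theorem 1, the least dimension of a lifting of radius $R$ lies between a multiple of $\log R$ and a power of $R$. A power lower bound would show that enumerating the switching sequences is optimal up to the exponent.

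## Appendix

### A. Proof of Fact 1

(1) Fix a degree $e$. No nonzero form of degree $e$ vanishes on the group generated by $A_1,A_2$ exactly when the matrix of values of the degree-$e$ monomials on all words has full column rank. Its maximal minors are rational functions of $(A_1,A_2)$.

The group $SL_n(\mathbb Z)$ has two generators and is Zariski dense in $SL_n$, so one of these minors is not identically zero. That minor is nonzero almost everywhere. Intersecting over all $e$ gives the claim.

(2) The condition $q\circ g\in\mathbb Rq$ is a nontrivial system of homogeneous equations in $g$. So the existence of $q$ contradicts Assumption 2.

Conversely, if Assumption 2 fails, the Zariski closure of the image of $\Gamma$ in $PGL_2(\mathbb R)$ has dimension at most two. If it is finite, average a definite form over $\hat\Gamma$. Otherwise consider its Lie algebra, or the derived algebra if the dimension is two. This is a line $\mathbb RJ$ of traceless matrices that is invariant under conjugation by $\Gamma$. Then $q(x):=\det[x,Jx]$ has the required property.

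(3) We use the following theorem of Prasad and Rapinchuk [12, Theorem 2]. Every Zariski dense subgroup of the real points of a connected semisimple real algebraic group contains an $\mathbb R$-regular element whose powers are Zariski dense in a maximal torus.

For $PGL_n$, this means that the eigenvalues have distinct moduli, hence are real, and that $\lambda^\beta\ne1$ for every nonzero $\beta\in\mathbb Z^n$ with $\sum_j\beta_j=0$. Both properties survive squaring and inversion. Squaring makes the eigenvalues positive, and inverting if necessary makes the largest one exceed $1$. ∎

### B. Proof of Lemma 2

(i) For large $k$ we have the absolutely convergent expansion
$$H(\xi(k))=\sum_\beta H_\beta\,\bar\xi^{\,\beta}(\tau^\beta)^k.$$
The numbers $\tau^\beta$ are distinct and accumulate only at zero. So there is a unique largest one with $H_\beta\ne0$, and the claim follows by dominated convergence. The coefficients of $H$ may be complex.

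(ii) Let $\Theta$ be the multiplicative group generated by the $\tau_j$ and by the bases occurring in the $r_{il}$. It is finitely generated. Restricting $k$ to the multiples of the order of its torsion subgroup replaces all generators by the corresponding powers. We may therefore assume that $\Theta$ is torsion-free.

Discard the indices $i$ for which all $r_{il}$ now vanish identically. It suffices to show that the remaining sequences
$$s_i(k):=\sum_lr_{il}(k)\,\psi_l(\xi(k))$$
are simultaneously nonzero for infinitely many $k$.

Fix $i$, and sort the bases in the $r_{il}$ into cosets of the group generated by the $\tau_j$. Choose representatives $\theta_\nu\in\Theta$ so that each base equals $\theta_\nu\tau^\beta$ with $\beta\ge0$. Since $(\tau^\beta)^k=\xi(k)^\beta/\bar\xi^{\,\beta}$, we obtain
$$s_i(k)=\sum_{\nu,j}k^j\theta_\nu^k\,H_{\nu j}(\xi(k)),\qquad H_{\nu j}=\sum_lP_{\nu jl}\,\psi_l,$$
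with complex polynomials $P_{\nu jl}$ that are not all zero. The real series $\psi_l$ are also independent over $\mathbb C[\xi]$, so some $H_{\nu j}$ is nonzero.

Apply (i) to each nonzero $H_{\nu j}$. Keep the resulting terms whose base has the largest modulus $\varrho_i$, and among them those with the largest power $k^{j_i}$. Their bases lie in different cosets, so they are distinct. Thus
$$s_i(k)=k^{j_i}\big(E_i(k)+o(\varrho_i^k)\big),$$
where $E_i(k)$ is a nontrivial linear combination of sequences $\theta^k$ with $\theta\in\Theta$ and $|\theta|=\varrho_i$.

The group algebra of $\Theta$ is a ring of Laurent polynomials, so it has no zero divisors. Hence $\prod_i\varrho_i^{-k}E_i(k)$ is a nontrivial combination of sequences $\omega^k$ with distinct $\omega$ of modulus one. The Cesàro mean of its squared modulus is the sum of the squared moduli of its coefficients, which is positive. So this product does not tend to zero, and $\prod_is_i(k)\ne0$ for infinitely many $k$. ∎
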